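\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\problem}[3]{\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Output:} #3\end{minipage}}\end{center}}

\title{On the approximation threshold of diversity problems\\ in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

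\begin{document}
\maketitle

\begin{abstract}
The known meta-algorithms for finding $r$ diverse solutions of size at most $k$ compare solutions through the elements they share. We let the $n$ elements lie in a metric space, so that distinct elements can be similar, and we determine how much diversity a meta-algorithm can then guarantee. To every class $\M$ of metric spaces we attach a threshold $\theta(\M)\in[1/3,1]$. Given a subroutine that finds one solution whose entries lie in prescribed lists, every approximation ratio below $\theta(\M)$ is achieved deterministically with $f(k,r)\,n^{O(1)}$ calls and steps. This holds for every measure built by minima, maxima and positive linear combinations from the distances between elements of different solutions. Examples are the Hausdorff, discrete Fr\'echet, Chamfer and earth mover's distances, under minimum or sum aggregation. Conversely, for one such measure, no ratio above $\theta(\M)$ is achievable with that many calls, even when $r=2$. The threshold is $1/3$ for general metrics and $1/\sqrt2$ for Euclidean spaces of unbounded dimension. For edge-weighted graphs from a given class, it is $1$ if the class excludes a minor and $1/3$ otherwise. Under minimum aggregation, the Euclidean ratio is optimal for each of the four distances above: for the first two unless $\mathrm{FPT}=\mathrm{W}[1]$, and for the last two in the black-box model.
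\end{abstract}

\section{Introduction}

A \emph{diversity problem} asks for $r$ solutions of a combinatorial problem that are far from one another. Its purpose is to offer real alternatives to a user, so an answer is only as useful as the chosen meaning of ``far''.

Parameterized algorithms are now known for many such problems~\cite{BFJ,Fom,HKKO}, including meta-algorithms for bounded treewidth~\cite{BFJ} and clique-width~\cite{DM}. When the parameters are $r$ and the size $k$ of the solutions, one can treat the original problem as a black box. Hanaka et al.~\cite{HKKO} did this with color coding, and Kumabe~\cite{Kum} with sunflowers. Baste, Robin and Voge~\cite{BRV} asked more broadly when an algorithm for a problem can be turned into one for its diverse variant. They showed that a completion algorithm suffices for all \emph{naturally diverse} measures. Ashok et al.~\cite{Ash} treat a related class of measures with $2^{O(rk\log(rk))}$ calls.

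These black-box results share one principle: an element used by no other solution is as good as any. The principle fails when distinct elements can resemble each other. Two routes along adjacent parallel streets have no common edge, yet they are hardly alternatives if the aim is to spread a risk over a territory~\cite{DGS}. The same is true of two selections of near-duplicate documents. In such cases the elements have a metric of their own, and solutions are compared through it, for instance by the Hausdorff, Fr\'echet or earth mover's distance. These measures are in general not naturally diverse. They cannot be optimized exactly in FPT time unless $\mathrm{FPT}=\mathrm{W}[1]$, since the case $k=1$ contains \textsc{Independent Set}.

The usual tool here is the greedy $1/2$-approximation for dispersion~\cite{RRT,Gao}. It requires that all solutions come from one instance, that the distance between solutions obeys the triangle inequality, and that a farthest solution can be found. It also gains nothing from the geometry of the elements. This leads to our question: for a given geometry, what fraction of the optimal diversity can be recovered from an algorithm that finds one solution at a time?

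\paragraph{Our results.}
We answer this question for every class $\M$ of metric spaces. The answer is a number $\theta(\M)$ that depends only on the configurations of points that occur in $\M$. The original problem is accessed through \emph{list completion}, which asks for a solution whose entries lie in prescribed lists. The solutions may have different sizes and come from different problems.

\begin{itemize}
\item Every ratio below $\theta(\M)$ is achieved with $f(k,r)\,n^{O(1)}$ calls and steps, for every \emph{regular} measure (Theorem~\ref{th:main}). Regular measures include everything built from distances between elements of different solutions by minima, maxima and positive linear combinations.
\item There is a regular measure for which no ratio above $\theta(\M)$ is achievable with that many calls, even by a randomized algorithm that seeks two solutions of one instance (Theorem~\ref{th:lower}). This bound is unconditional.
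\end{itemize}

The threshold takes the following values (Theorem~\ref{th:values}). The value $1$ means that every regular measure has a parameterized approximation scheme. The two entries equal to $1$ follow from known bounds~\cite{Abb,BP}.

\begin{center}
\begin{tabular}{lc}
\hline
Class $\M$ & $\theta(\M)$\\
\hline
all metric spaces & $1/3$\\
$\ell_p$ spaces of unbounded dimension, $1\le p\le2$ & $2^{-1/p}$\\
spaces of bounded doubling dimension & $1$\\
edge-weighted graphs from a class that excludes a minor & $1$\\
edge-weighted graphs from any other class & $1/3$\\
\hline
\end{tabular}
\end{center}

The threshold concerns the hardest regular measure, and a particular measure may be easier. We therefore also prove lower bounds for six classical distances under minimum aggregation. In $\ell_p$ with $1\le p\le2$, the ratio $2^{-1/p}$ is optimal for each of them, either in the black-box model or unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorems~\ref{th:sum} and~\ref{th:w1}). In classes closed under taking distant copies, the earth mover's distance has a black-box approximation scheme if and only if $\theta(\M)=1$.

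List completion is a stronger assumption than the completion of~\cite{BRV}. We show that it is needed: with completion alone, no constant ratio is possible for the earth mover's distance (Theorem~\ref{th:lists}). As applications, we treat vertex covers and minimum Steiner trees. We also obtain an additive approximation scheme for dissimilar short walks in minor-free networks, with no bound on their number of edges.

\paragraph{Origin of the tools.}
The threshold is defined through \emph{semi-ladders}, introduced by Fabia\'nski et al.~\cite{FPST} for domination problems; see also~\cite{DMS} for \textsc{Independent Set} on graphs that exclude them. Their metric version is the $\varepsilon$-scatter dimension of Abbasi et al.~\cite{Abb}, who used it for clustering. We take from~\cite{FPST,Abb} the idea of bounding the length of a search by exhibiting a semi-ladder, which has roots in~\cite{BHI}. What we add is a search that keeps several implicitly given solutions apart and loses the approximation factor only once, together with the proof that this loss is optimal in every class.

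\medskip
Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:algo} the algorithm. Section~\ref{sec:dist} lists distances and spaces to which it applies. The lower bounds are in Section~\ref{sec:lower}, the applications in Section~\ref{sec:ex}, and open questions in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Numbers.}
We write $[m]=\{1,\dots,m\}$. For a finite set $T$ of positive numbers and $z\ge0$, let $\lfloor z\rfloor_T$ be the largest member of $T\cup\{0\}$ that is at most $z$. Let $z\wedge D=\min(z,D)$. On vectors, these operations and all inequalities are entrywise, and $\one$ is the all-ones vector. An arithmetic operation or a comparison on distances counts as one step.

\paragraph{Spaces.}
A \emph{space} is a set $\E$ of $n$ elements with a pseudometric $\rho$, given as a matrix. Thus several elements may have the same location. For a class $\M$ of (pseudo)metric spaces, an \emph{$\M$-space} is a space that has a distance-preserving map to a member of $\M$.

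The class $\M$ is \emph{spacious} if, for every $\M$-space $Y$ and every $k$, some $\M$-space consists of $k$ isometric copies of $Y$ whose mutual distances are at least the diameter of $Y$. The class of all metric spaces and the class of finite-dimensional $\ell_p$ spaces are spacious.

\paragraph{Solutions.}
An instance of a problem defines a family $\F$ of \emph{solutions}. A solution is a tuple $S=(S(1),\dots,S(m))$ of elements with $1\le m\le k$. If the solutions are sets, then $\F$ contains all their orderings. Throughout, we have $r\ge2$ nonempty families $\F_1,\dots,\F_r$ over one space, and we put $K=rk$.

A \emph{selection} is a member $\bS=(S_1,\dots,S_r)$ of $\F_1\times\dots\times\F_r$. Its \emph{shape} is the vector $(k_1,\dots,k_r)$ of the lengths of its solutions. The \emph{slots} of solution $i$ are the pairs $u=(i,a)$ with $a\in[k_i]$, and we write $\bS(u)=S_i(a)$. A \emph{cross pair} is an unordered pair of slots of different solutions. The \emph{profile} $\rho[\bS]$ is the vector of the distances $\rho(\bS(u),\bS(v))$ over all cross pairs $\{u,v\}$.

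\paragraph{Distance functions.}
A \emph{measure} has the form $\dist(\bS)=\Phi(\rho[\bS])$. Here $\Phi$ is a nonnegative function on nonnegative vectors, it may depend on the shape, and it can be evaluated in a number of steps depending only on $k$ and $r$.

\begin{definition}[monotone, regular]
A measure is \emph{monotone} if $z\le z'$ implies $\Phi(z)\le\Phi(z')$. It is \emph{regular} if it is monotone and there is a number $\lambda\ge1$, computable from $k$ and $r$, such that for all $z$ and all $c,\delta,D\ge0$,
\begin{align}
\Phi(cz)&=c\,\Phi(z),\tag{R1}\\
\Phi(z+\delta\one)&\le\Phi(z)+\lambda\delta,\tag{R2}\\
\Phi(z\wedge\lambda D)&\ge\min(\Phi(z),D).\tag{R3}
\end{align}
\end{definition}

Monotonicity is the metric counterpart of natural diversity: moving elements away from the other solutions does no harm. Conditions (R2) and (R3) say that distances far below or far above the value of the measure have little effect on it.

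\emph{Example.} The smallest entry of the profile is a regular measure with $\lambda=1$. In the discrete metric, where distinct elements are at distance $1$, it tests whether the solutions are pairwise disjoint.

\paragraph{The threshold.}
The only feature of a class that matters to us is the following one.

\begin{definition}[semi-ladder, threshold]
Let $0<\alpha\le1$ and $\tau>0$. An \emph{$(\alpha,\tau)$-semi-ladder} of length $N$ is a sequence of pairs of points $(x_1,y_1),\dots,(x_N,y_N)$ such that
\[
\rho(x_q,y_q)\ge\tau\ \text{ for all }q,\qquad\rho(x_q,y_{q'})<\alpha\tau\ \text{ for all }q<q'.
\]
Let $\sigma_\M(\alpha)$ be the supremum of the lengths of $(\alpha,\tau)$-semi-ladders, over all $\tau$ and all $\M$-spaces. The \emph{threshold} of $\M$ is
\[
\theta(\M)=\sup\{\alpha\in(0,1]:\sigma_\M(\alpha)<\infty\}.
\]
\end{definition}

The function $\sigma_\M$ is nondecreasing, so it is finite below $\theta(\M)$ and infinite above. In the language of~\cite{Abb,BP}, $\theta(\M)=1$ says that $\M$ has bounded $\varepsilon$-scatter dimension for every $\varepsilon>0$.

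\begin{lemma}\label{lem:third}
Every class $\M$ satisfies $\sigma_\M(1/3)\le2$, and hence $\theta(\M)\ge1/3$.
\end{lemma}

\begin{proof}
Three pairs would give $\tau\le\rho(x_2,y_2)\le\rho(x_2,y_3)+\rho(y_3,x_1)+\rho(x_1,y_2)<\tau$.
\end{proof}

\paragraph{Diversity problems.}
We study the following problem.

\problem{$\dist$-Diversity}{A space $(\E,\rho)$, an integer $k$, and instances defining $\F_1,\dots,\F_r$.}{A selection $\bS$ that maximizes $\dist(\bS)$.}

The maximum is denoted by $\OPT$. An algorithm has \emph{ratio} $\gamma$ if it returns a selection of value at least $\gamma\cdot\OPT$. A randomized algorithm must do so with probability at least $2/3$. A \emph{black-box} algorithm reads the space freely, but accesses each $\F_i$ only by calling an algorithm $\mathcal A_i$ for the next problem.

\problem{List Completion}{An instance defining $\F$, and sets $L_1,\dots,L_m\subseteq\E$ with $m\le k$.}{A solution in $\F\cap(L_1\times\dots\times L_m)$, or \texttt{No} if there is none.}

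\section{General algorithm}\label{sec:algo}

\begin{theorem}\label{th:main}
Let $\M$ be a class of metric spaces, let $0<\gamma<\theta(\M)$, and let $\dist$ be a regular measure. There is a deterministic black-box algorithm with ratio $\gamma$ for \textsc{$\dist$-Diversity} on $\M$-spaces that uses $f(k,r)\,n^2$ calls and $f(k,r)\,n^{O(1)}$ other steps, for a computable function $f$. If $\lambda=K^{O(1)}$, the number of calls is $2^{O(K^2\log\log K)}n^2$, where the hidden constant depends on $\M$ and $\gamma$.
\end{theorem}

We deduce this from a statement that involves no measure. It provides a short list of selections that approximately dominates all others, on all cross pairs at once.

\begin{theorem}\label{th:list}
Let $0<\alpha\le1$, let $\sigma\ge1$, and let $T$ be a set of $h\ge1$ positive numbers. Suppose that for each $\tau\in T$ the space has no $(\alpha,\tau)$-semi-ladder longer than $\sigma$. Then a deterministic black-box algorithm computes a set $\mathcal R$ of selections with the following property. For every selection $\bS^*$, some $\bS\in\mathcal R$ has the same shape and satisfies
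\[
\rho[\bS]\ \ge\ \alpha\,\lfloor\rho[\bS^*]\rfloor_T.
\]
The size of $\mathcal R$ and the number of calls are at most $Q=(h+1)^{K^2}K^{O(\sigma hK)}$, and there are $O(Qn^2)$ other steps.
\end{theorem}

Fix a shape. A \emph{demand} is a vector $t$ that assigns a value $t(u,v)\in T\cup\{0\}$ to each cross pair. The core task is to find $\bS$ with $\rho[\bS]\ge\alpha t$, provided that some unknown $\bS^*$ has $\rho[\bS^*]\ge t$.

Here is the idea. We choose the solutions one after another, each far from the earlier ones. If we get stuck at solution $i$, then an element that we chose earlier is close to an element of $S_i^*$. We guess the two slots involved, record this fact, and start again. The recorded facts confine each unknown element $\bS^*(v)$ to a set of candidates. From then on we choose only elements that are far from at least one remaining candidate. This look-ahead never excludes $\bS^*$ itself. It also forces the facts recorded for a slot to form a semi-ladder, so there can be only a few of them.

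In Algorithm~\ref{alg}, the set $X_{v,\tau}$ holds the elements guessed to be at distance less than $\alpha\tau$ from $\bS^*(v)$. In the initial call all these sets are empty.

\begin{algorithm}[ht]
\caption{\textsc{Separate}$(X)$, for a fixed shape and a fixed demand $t$}\label{alg}
\begin{algorithmic}[1]
\Require A set $X_{v,\tau}\subseteq\E$ for each slot $v$ and each $\tau\in T$.
\Ensure A selection $\bS$ with $\rho[\bS]\ge\alpha t$, or \texttt{No}.
\State $C_{v,\tau}\gets\{y\in\E:\rho(x,y)<\alpha\tau\text{ for all }x\in X_{v,\tau}\}$, for all $v$ and $\tau$
\For{$i=1,\dots,r$}
  \State for each slot $v$ of solution $i$, let $L_v$ be the set of all $x\in\E$ such that
  \Statex\hspace{3em}(a) $\rho(\bS(u),x)\ge\alpha\,t(u,v)$ for every slot $u$ of an earlier solution, and
  \Statex\hspace{3em}(b) for every slot $w$ of a later solution with $t(v,w)>0$,
  \Statex\hspace{4.7em}some $y\in C_{w,t(v,w)}$ has $\rho(x,y)\ge t(v,w)$
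  \State $S_i\gets\mathcal A_i(L_{(i,1)},\dots,L_{(i,k_i)})$
  \If{$S_i$ is \texttt{No}}
    \For{each slot $u$ of an earlier solution and $v$ of solution $i$ with $t(u,v)>0$}
      \State let $X'$ be $X$ with $\bS(u)$ added to $X_{v,t(u,v)}$
      \State if \textsc{Separate}$(X')$ returns a selection, \Return that selection
    \EndFor
    \State\Return\texttt{No}
  \EndIf
\EndFor
\State\Return $(S_1,\dots,S_r)$
\end{algorithmic}
\end{algorithm}

We first prove correctness. The proof uses that the recursion is finite, which Lemma~\ref{lem:time} shows independently.

\begin{lemma}[Correctness]\label{lem:correct}
Every selection returned by Algorithm~\ref{alg} satisfies $\rho[\bS]\ge\alpha t$. If some selection $\bS^*$ of the given shape satisfies $\rho[\bS^*]\ge t$, then the initial call returns a selection.
\end{lemma}

\begin{proof}
Condition (a) gives the first statement. For the second, say that a call is \emph{truthful} if $\bS^*(v)\in C_{v,\tau}$ for all $v$ and $\tau$. The initial call is truthful. Suppose that it returns \texttt{No}, and consider a deepest truthful call that returns \texttt{No}. All its children return \texttt{No} as well.

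Let $i$ be the index at which $\mathcal A_i$ failed in this call. Since $S_i^*\in\F_i$, some slot $v$ of solution $i$ has $\bS^*(v)\notin L_v$. The element $\bS^*(v)$ satisfies (b), because we can take $y=\bS^*(w)$ for each $w$. So it violates (a), and some earlier slot $u$ has
\[
\rho(\bS(u),\bS^*(v))<\alpha\,t(u,v).
\]
In particular $t(u,v)>0$, so the algorithm makes a recursive call for $u$ and $v$. By the displayed inequality this child is truthful, which contradicts the choice of the call.
\end{proof}

\begin{lemma}[Running time]\label{lem:time}
Under the assumptions of Theorem~\ref{th:list}, the recursion tree has at most $2K^{2\sigma hK}$ nodes. Each node makes at most $r$ calls to list completion and $O(hK^2n^2)$ other steps.
\end{lemma}

\begin{proof}
Fix a branch, a slot $v$ and a value $\tau\in T$. Let $x_1,x_2,\dots$ be the elements added to $X_{v,\tau}$ along this branch, in order. When $x_q$ is added, it equals $\bS(u)\in L_u$ for a slot $u$ with $t(u,v)=\tau$, and $v$ belongs to a later solution than $u$. Condition (b) for $L_u$ provides $y_q\in C_{v,\tau}$ with $\rho(x_q,y_q)\ge\tau$. At that moment $X_{v,\tau}=\{x_1,\dots,x_{q-1}\}$, so $y_q$ is at distance less than $\alpha\tau$ from each of these elements. The pairs $(x_q,y_q)$ therefore form an $(\alpha,\tau)$-semi-ladder, and there are at most $\sigma$ of them.

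There are at most $hK$ pairs $(v,\tau)$, so the depth is at most $\sigma hK$. Each node has at most $K^2$ children. Computing the sets $C_{v,\tau}$ and $L_v$ from their definitions takes $O(hK^2n^2)$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:list}]
Run Algorithm~\ref{alg} for each of the $k^r$ shapes and each of the at most $(h+1)^{K^2}$ demands. Let $\mathcal R$ consist of the selections returned. Given $\bS^*$, apply Lemma~\ref{lem:correct} to its shape and to $t=\lfloor\rho[\bS^*]\rfloor_T$. Lemma~\ref{lem:time} gives the bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Choose rational numbers $0<\alpha<\theta(\M)$ and $0<\varepsilon<1/2$ with $(1-2\varepsilon)\alpha\ge\gamma$. Then $\sigma_\M(\alpha)$ is a finite constant. First find an arbitrary selection, using lists equal to $\E$. This settles the case $\OPT=0$. Assume now that $\OPT>0$, and let $z$ be the profile of an optimal selection. We need a small set $T$ for which rounding $z$ loses little.

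We claim that some entry of $z$ lies between $\OPT/(2\lambda)$ and $4\lambda\,\OPT$. Suppose not, and let $b$ be the $0/1$ vector that marks the entries larger than $4\lambda\,\OPT$. Then
\[
z\wedge\lambda\,\OPT\ \le\ \lambda\,\OPT\cdot b+\frac{\OPT}{2\lambda}\one.
\]
By (R3), monotonicity and (R2), we get $\Phi(\lambda\,\OPT\cdot b)\ge\OPT/2$. Since $z\ge4\lambda\,\OPT\cdot b$, condition (R1) gives $\Phi(z)\ge2\,\OPT$, a contradiction.

Hence one of the at most $n^2$ positive numbers $D=2\lambda\rho(x,y)$, with $x,y\in\E$, satisfies $\OPT\le D\le8\lambda^2\OPT$. For each of these numbers we apply Theorem~\ref{th:list} to
\[
T=\{\lambda D(1-\varepsilon)^j:0\le j<h\},
\]
where $h$ is the least integer for which $\tau_0=\min T$ is at most $\varepsilon D/(8\lambda^3)$. Note that $h=O(\varepsilon^{-1}\log(\lambda/\varepsilon))$. We return the best selection found.

For the right value of $D$ we have $\lambda\tau_0\le\varepsilon\,\OPT$. Treating separately the entries below $\tau_0$, those above $\lambda D$ and those in between, we see that
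\[
(1-\varepsilon)(z\wedge\lambda D)\ \le\ \lfloor z\rfloor_T+\tau_0\one.
\]
Regularity gives $(1-\varepsilon)\OPT\le\Phi(\lfloor z\rfloor_T)+\varepsilon\,\OPT$. So some $\bS\in\mathcal R$ has
\[
\dist(\bS)\ge\alpha\,\Phi(\lfloor z\rfloor_T)\ge(1-2\varepsilon)\alpha\,\OPT\ge\gamma\,\OPT.
\]
Finally, if $\lambda=K^{O(1)}$ then $h=O(\log K)$, and so $Q=2^{O(K^2\log\log K)}$.
\end{proof}

\section{Compliant distances and spaces}\label{sec:dist}

\subsection{Classical distances}

Let $S$ and $S'$ be tuples of lengths $m$ and $m'$, and put $d_{ab}=\rho(S(a),S'(b))$. A \emph{coupling} is a sequence of index pairs from $(1,1)$ to $(m,m')$ in which each step increases one or both indices by one. A \emph{plan} is a nonnegative integer $m\times m'$ matrix with row sums $m'$ and column sums $m$. We consider six classical distances.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
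separation & $\mathtt{Sep}$ & $\min_{a,b}d_{ab}$\\
Hausdorff & $\mathtt{Hau}$ & $\max(\max_a\min_b d_{ab},\ \max_b\min_a d_{ab})$\\
Chamfer & $\mathtt{Cha}$ & $\sum_a\min_b d_{ab}+\sum_b\min_a d_{ab}$\\
earth mover's & $\mathtt{EMD}$ & $\frac1{mm'}\min_{\text{plans }P}\sum_{a,b}P_{ab}d_{ab}$\\
discrete Fr\'echet & $\mathtt{Fre}$ & $\min_{\text{couplings }P}\max_{(a,b)\in P}d_{ab}$\\
dynamic time warping & $\mathtt{DTW}$ & $\min_{\text{couplings }P}\sum_{(a,b)\in P}d_{ab}$
\end{tabular}
\end{center}

The first four ignore the order of the entries, so they apply to sets. We also use the \emph{closest approach} of two trajectories, $\mathtt{App}(S,S')=\min_{a\le\min(m,m')}d_{aa}$. As in~\cite{BRV}, a distance $\mathtt{Dist}$ between two solutions gives two measures $\mathtt{MinDist}$ and $\mathtt{SumDist}$, namely its minimum and its sum over all pairs $i<j$.

\begin{lemma}\label{lem:regular}
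Every function built from the entries of the profile by finitely many minima, maxima, sums and multiplications by positive constants is monotone and satisfies \emph{(R1)--(R3)} for some $\lambda$. For the seven distances above, $\mathtt{MinDist}$ and $\mathtt{SumDist}$ are regular with $\lambda=K^4$.
\end{lemma}

\begin{proof}
Monotonicity and (R1) are clear. A single entry satisfies (R2) and (R3) with $\lambda=1$, and a valid $\lambda$ can always be increased. Suppose that $\lambda_1$ and $\lambda_2$ are valid for $\Phi_1$ and $\Phi_2$. Then $\max(\lambda_1,\lambda_2)$ is valid for their minimum and for their maximum. The value $\lambda_1+\lambda_2$ is valid for their sum, because $(s\wedge D)+(s'\wedge D)\ge(s+s')\wedge D$. The value $\lambda_1\max(c,1/c)$ is valid for $c\,\Phi_1$, by (R3) applied with $D/c$. These rules give at most $2k^4$ for each of the seven distances, and so at most $r^2k^4$ after aggregation.
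\end{proof}

For separation, the completion algorithm of~\cite{BRV} is enough, and nothing is lost in rounding.

\begin{corollary}\label{cor:sep}
Suppose that the solutions are nonempty sets of size at most $k$, and that a subroutine finds a member of $\F_i$ inside a given set whenever one exists. In every space, $\mathtt{MinSep}$ can be approximated with ratio $1/3$ using $2^{O(K\log K)}n^2$ calls to this subroutine.
\end{corollary}

\begin{proof}
Represent a set by all $k$-tuples that list its elements, with repetitions allowed. For each positive distance $\tau$ of the space, run Algorithm~\ref{alg} with $\alpha=1/3$, $T=\{\tau\}$ and $t=\tau\one$. All slots of one solution receive the same list, so the subroutine can play the role of $\mathcal A_i$. Keep the best result, or any selection if there is no result. Lemmas~\ref{lem:third}, \ref{lem:correct} and~\ref{lem:time} finish the proof.
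\end{proof}

\subsection{Thresholds of classical spaces}

\begin{theorem}\label{th:values}
\leavevmode
\begin{enumerate}
\item The class of all metric spaces has threshold $1/3$.
\item For $1\le p\le2$, the class of all finite-dimensional $\ell_p$ spaces has threshold $2^{-1/p}$.
\item Every class of bounded doubling dimension has threshold $1$.
\item Let $\mathcal G$ be a class of connected graphs, and let $\M$ consist of their shortest-path distances under all nonnegative edge lengths. If $\mathcal G$ excludes some graph as a minor, then $\theta(\M)=1$. Otherwise $\theta(\M)=1/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For $N\ge3$, take the complete bipartite graph with sides $\{x_q\}$ and $\{y_q\}$ of size $N$, and delete the edges $x_qy_q$. We call this the \emph{crown}. It has $\rho(x_q,y_q)=3$, and $\rho(x_q,y_{q'})=1$ for $q\ne q'$. It is thus an $(\alpha,3)$-semi-ladder for every $\alpha>1/3$. Lemma~\ref{lem:third} gives the other inequality.

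(2) Let $x_0,\dots,x_N$ be distinct rows of a Sylvester--Hadamard matrix of order $d\le2N$. Put $y_q=-x_q$ and $\tau=2d^{1/p}$. In this \emph{Hadamard configuration}, each pair $\{x_q,y_q\}$ is at distance $\tau$. Every other pair differs in $d/2$ coordinates and is at distance $2^{-1/p}\tau$. So the threshold is at most $2^{-1/p}$.

For the other inequality, start with $p=2$. We adapt the enclosing-ball argument of~\cite{BHI}; the factor $\sqrt2$ is familiar from farthest-neighbor search~\cite{GIV}. Let $\alpha<1/\sqrt2$ and $\eta=1-\sqrt2\alpha$. Consider an $(\alpha,\tau)$-semi-ladder of length $N\ge2$, scaled so that $\tau=1$. Let $g_q(z)=\max_{s\le q}\|z-x_s\|^2$, let $c_q$ minimize $g_q$, and put $R_q=\sqrt{g_q(c_q)}$. The function $g_q(z)-\|z\|^2$ is convex. So for $0<\beta<1$,
\[
R_q^2\le g_q\big((1-\beta)c_q+\beta z\big)\le(1-\beta)R_q^2+\beta g_q(z)-\beta(1-\beta)\|z-c_q\|^2.
\]
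Rearranging, dividing by $\beta$ and letting $\beta\to0$, we obtain
\begin{equation}\label{eq:ball}
g_q(z)\ge R_q^2+\|z-c_q\|^2.
\end{equation}

Let $q<N$. Since $g_q(y_{q+1})<\alpha^2$, inequality~\eqref{eq:ball} gives $R_q+\|y_{q+1}-c_q\|<\sqrt2\alpha$. Therefore
\[
\|x_{q+1}-c_q\|\ge1-\|y_{q+1}-c_q\|>R_q+\eta.
\]
Put $e=\|c_{q+1}-c_q\|$. The triangle inequality gives $R_{q+1}\ge R_q+\eta-e$, and~\eqref{eq:ball} at $z=c_{q+1}$ gives $R_{q+1}^2\ge R_q^2+e^2$. Using the first bound if $e\le\eta/2$ and the second otherwise, we get $R_{q+1}^2\ge R_q^2+\eta^2/4$. As $R_{N-1}^2<1/2$, it follows that $N\le2+2/\eta^2$.

For $1\le p<2$, Schoenberg's theorem~\cite{Sch} states that a finite subset of $\ell_p$, with the distance $\|x-y\|_p^{p/2}$, embeds isometrically in a Euclidean space. An $(\alpha,\tau)$-semi-ladder becomes an $(\alpha^{p/2},\tau^{p/2})$-semi-ladder. Its length is therefore bounded when $\alpha<2^{-1/p}$.

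(3) This is observed in~\cite{Abb}. The points $x_1,\dots,x_{N-1}$ lie within distance $\tau$ of $y_N$, and they are pairwise more than $(1-\alpha)\tau$ apart. For $\alpha<1$, the doubling property bounds their number.

(4) Bourneuf and Pilipczuk~\cite[Theorem~1.2]{BP} prove the following. In an edge-weighted graph with no $K_j$ minor, let $(x_q,y_q)$ be a sequence such that, for some $w>0$, we have $\rho(x_q,y_{q'})\le w$ for $q<q'$ and $\rho(x_q,y_q)>(1+\varepsilon)w$ for all $q$. Then its length is bounded by a function of $j$ and $\varepsilon$. Contract the edges of length zero, and apply this with $w=\alpha\tau$ and $1+\varepsilon<1/\alpha$. It shows that $\sigma_\M(\alpha)$ is finite for all $\alpha<1$.

If $\mathcal G$ excludes no minor, we show that every space $Y$ is an $\M$-space, so that (1) applies. Take a graph of $\mathcal G$ with a clique minor whose branch sets $B_y$ are indexed by $Y$. Give length $0$ to the edges inside a branch set, and length $\rho(y,y')$ to the edges between $B_y$ and $B_{y'}$. Give every other edge the diameter of $Y$ as its length. By the triangle inequality, $B_y$ and $B_{y'}$ are at distance exactly $\rho(y,y')$.
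\end{proof}

\subsection{Overlap distances and exact optimization}

The distances of~\cite{BRV} also have metric versions. For sets $S$ and $S'$ of sizes $m$ and $m'$, let $o$ be the size of a largest matching between them that uses only pairs at distance less than $\tau$. At \emph{resolution $\tau$}, the Hamming, Jaccard and Otsuka--Ochiai distances are
\[
m+m'-2o,\qquad1-\frac{o}{m+m'-o},\qquad1-\frac{o}{\sqrt{mm'}},
\]
and disjointness is the indicator of $o=0$. Let $\dist_\tau$ be the minimum or the sum of one of these four functions over all pairs of solutions. For these measures we lose in the resolution and not in the value.

\begin{corollary}\label{cor:overlap}
Let $\tau>0$, and suppose that $\sigma_\M(\alpha)<\infty$. On $\M$-spaces, $2^{O(K^2)}$ calls to list completion suffice to find a selection $\bS$ with $\dist_{\alpha\tau}(\bS)\ge\dist_\tau(\bS^*)$ for all selections $\bS^*$.
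\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:list} with $T=\{\tau\}$, and let $\bS\in\mathcal R$ correspond to $\bS^*$. A cross pair at distance less than $\alpha\tau$ in $\bS$ is at distance less than $\tau$ in $\bS^*$. So no value of $o$ increases, and the sizes are unchanged. All four functions are nonincreasing in $o$. It remains to return the member of $\mathcal R$ that maximizes $\dist_{\alpha\tau}$.
\end{proof}

In the discrete metric, the resolutions $1$ and $1/3$ both give $o=|S\cap S'|$. The seven measures of~\cite{BRV} are then optimized exactly, with no fixed-size assumption. For this special case, control over the size of the returned solution is already known to be the relevant requirement~\cite{Kum,Ash}.

\begin{corollary}\label{cor:exact}
Fix a nowhere dense class of graphs and an integer $D\ge1$. Suppose that the elements are located at vertices of a graph of the class, and that $\rho$ is the graph distance truncated at $D$. Then every monotone measure can be optimized exactly with $2^{O(K^2)}$ calls to list completion.
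\end{corollary}

\begin{proof}
By~\cite[Theorem~10]{FPST}, on a nowhere dense class the relation ``distance at most $\tau-1$'' has semi-ladders of bounded length, for each fixed integer $\tau$. These are our $(1,\tau)$-semi-ladders. Apply Theorem~\ref{th:list} with $\alpha=1$ and $T=[D]$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

All theorems of this section hold when the $r$ solutions come from one family whose members all have the same length.

\subsection{Optimality of the threshold}

\begin{theorem}\label{th:lower}
Let $\M$ be any class and let $\theta(\M)<\gamma\le1$. No randomized black-box algorithm with $f(k)\,n^{O(1)}$ calls has ratio $\gamma$ for $\mathtt{MinApp}$ on $\M$-spaces, even for $r=2$. If $\M$ is spacious, the same holds for $\mathtt{MinSep}$ on families of sets.
\end{theorem}

We use two lemmas. The first turns distances that compare entries position by position into the classical ones.

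\begin{lemma}\label{lem:spread}
Let $\M$ be spacious, and consider tuples of length $k$ over an $\M$-space $Y$. Take $k$ copies of $Y$ as in the definition of a spacious class, and move the $a$-th entry of each tuple to the $a$-th copy. Then any two of the tuples satisfy
\[
\mathtt{Sep}=\min_ad_{aa},\qquad\mathtt{Hau}=\mathtt{Fre}=\max_ad_{aa},\qquad k\cdot\mathtt{EMD}=\tfrac12\mathtt{Cha}=\mathtt{DTW}=\sum_ad_{aa}.
\]
\end{lemma}

\begin{proof}
We have $d_{ab}\ge\max(d_{aa},d_{bb})$ for $a\ne b$. So each entry has a nearest partner in its own position, and the diagonal plan and the diagonal coupling are optimal.
\end{proof}

\begin{lemma}\label{lem:comm}
Let $\mathtt{Dist}$ be a symmetric distance between solutions and let $0<\gamma\le1$. Suppose that for every $m$ there is a $k$ such that, for infinitely many $N$, the following exist:
\begin{itemize}
\item an $\M$-space with at most $2kN$ elements, and a number $D>0$;
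\item tuples $A_w$ and $B_w$ of length $k$, indexed by a set $W$ of size $N^m$, such that $\mathtt{Dist}(A_w,B_w)\ge D$ for all $w$, while every other pair of these tuples is at distance less than $\gamma D$.
\end{itemize}
Then no randomized black-box algorithm with $f(k)\,n^{O(1)}$ calls has ratio $\gamma$ for $\mathtt{MinDist}$ on $\M$-spaces with $r=2$. The same holds with sets in place of tuples.
\end{lemma}

\begin{proof}
In the set disjointness problem, Alice holds $P\subseteq W$, Bob holds $P'\subseteq W$, and they must decide whether $P\cap P'=\emptyset$. With shared randomness and error at most $1/3$, this requires $\Omega(|W|)$ bits of communication~\cite{KS,Raz}. We may assume that $P$ is nonempty.

Suppose that an algorithm makes at most $f(k)n^c$ calls for an integer $c$, and take $m=c+1$. The players both run it, with the same random bits, on the family
\[
\F=\{A_w:w\in P\}\cup\{B_w:w\in P'\}.
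\]
To answer a call, each player sends one of their own solutions that fits the lists, or says that there is none. This costs $O(k\log n)$ bits.

If $P\cap P'\ne\emptyset$, then $\OPT\ge D$. With probability at least $2/3$, the output is then a pair $\{A_w,B_w\}$ with $w\in P\cap P'$, which the players can confirm with two more bits. If $P\cap P'=\emptyset$, no output passes this check. The protocol uses $O_k(N^c\log N)=o(N^m)$ bits, a contradiction.
\end{proof}

The same simulation works for a subroutine that returns a best solution under any objective specified by the caller. So even such a subroutine would not improve the ratio.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For each $N$, some $\M$-space consists of a $(\gamma,\tau)$-semi-ladder of length $N$. Let $k=2m+1$ and
\[
W=\{(1,\ q_1,\,N+1-q_1,\ \dots,\ q_m,\,N+1-q_m):q_1,\dots,q_m\in[N]\}.
\]
For a word $w$ of length $k$ over $[N]$, put
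\begin{equation}\label{eq:AB}
A_w=(x_{w_1},\dots,x_{w_k}),\qquad B_w=(y_{w_1},\dots,y_{w_k}).
\end{equation}
Then $\mathtt{App}(A_w,B_w)\ge\tau$. Any two tuples $A_w,A_{w'}$ have the same first entry, so their closest approach is $0$. The same holds for $B_w,B_{w'}$. If $w\ne w'$, then some position $a$ has $w_a<w'_a$, and hence $\mathtt{App}(A_w,B_{w'})<\gamma\tau$. Lemma~\ref{lem:comm} applies with $D=\tau$. For $\mathtt{MinSep}$, apply Lemma~\ref{lem:spread} first.
\end{proof}

\subsection{Optimality for the classical distances}

\begin{theorem}\label{th:sum}
Let $\mathtt{Dist}$ be $\mathtt{EMD}$, $\mathtt{Cha}$ or $\mathtt{DTW}$. Consider randomized black-box algorithms for $\mathtt{MinDist}$ with $r=2$ that make $f(k)\,n^{O(1)}$ calls.
\begin{enumerate}
\item In $\ell_p$ spaces of unbounded dimension, with $1\le p\le2$, none has a ratio $\gamma>2^{-1/p}$.
\item If $\M$ is spacious and $\theta(\M)<\alpha<1$, none has ratio $1-(1-\alpha)/72$ on $\M$-spaces.
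\end{enumerate}
Hence, on a spacious class $\M$, these measures have a black-box parameterized approximation scheme if and only if $\theta(\M)=1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:spread}, it suffices to verify the hypothesis of Lemma~\ref{lem:comm} for $\Sigma=\sum_ad_{aa}$. Let $N$ be a large prime. The Reed--Solomon code of dimension $m$ and any length between $m$ and $N$ has $N^m$ words over $[N]$, and two distinct words agree in fewer than $m$ positions.

(1) Let $W$ be such a code of length $k$, and use~\eqref{eq:AB} in the Hadamard configuration. Then $\Sigma(A_w,B_w)=k\tau$. Every other pair has $\Sigma\le m\tau+2^{-1/p}k\tau$. This is less than $\gamma k\tau$ when $k$ is large compared with $m$.

(2) A semi-ladder gives no useful upper bound on $\rho(x_q,y_{q'})$ for $q\ge q'$, so we first make it more uniform. Put $\delta=(1-\alpha)/24$. Take a very long $(\alpha,\tau)$-semi-ladder, measure distances in units of $\tau$, and delete its first and last pairs. Paths through the first $x$ and the last $y$ show that the remaining points satisfy
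\[
\rho(x_q,x_{q'})<2,\qquad\rho(y_q,y_{q'})<2,\qquad\rho(x_q,y_{q'})<3.
\]
By the pigeonhole principle and Ramsey's theorem, we can pass to a subsequence of length $2N$ with two properties. The values $\rho(x_q,y_q)$ are all within $\delta$ of their maximum $b$. The values $\rho(x_q,y_{q'})$ with $q>q'$ are all within $\delta$ of their maximum $c$. If $c\le b$, keep the first $N$ pairs. If $c>b$, use the pairs $(x_{2q},y_{2q-1})$ instead. After renaming, and with $\mu=\max(b,c)\in[1,3)$, we have $N$ pairs such that
\[
\rho(x_q,y_q)\ge\mu-\delta,\qquad\rho(x_q,y_{q'})\le\mu\ \text{ for all }q,q',\qquad\rho(x_q,y_{q'})<\alpha\ \text{ for }q<q'.
\]

Take the code of dimension $m$ and length $2m$. In each word, replace every letter $q$ by the two letters $q$ and $N+1-q$, and then append $8m$ letters equal to $1$. This gives a set $W$ of words of length $k=12m$. Define $A_w$ and $B_w$ by~\eqref{eq:AB}, and put $D=12m(\mu-\delta)$. Then $11m<D<36m$ and $\Sigma(A_w,B_w)\ge D$.

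If $w\ne w'$, at least $m$ positions have $w_a<w'_a$. Therefore
\[
\Sigma(A_w,B_{w'})\le12m\mu-m(1-\alpha)=D-\tfrac12m(1-\alpha).
\]
Two tuples $A_w,A_{w'}$ agree on the last $8m$ positions, so they have $\Sigma\le8m$, which is smaller still. The same holds for $B_w,B_{w'}$. Finally, $D-\frac12m(1-\alpha)<(1-\frac{1-\alpha}{72})D$.

The last statement follows from (2), Theorem~\ref{th:main} and Lemma~\ref{lem:regular}.
\end{proof}

For the other three distances, the ratio is optimal even for a concrete problem. Below, the elements are the edges of a graph, and their locations are part of the input.

\begin{theorem}\label{th:w1}
Let the solutions be the shortest paths between two given vertices of an unweighted graph, with edges listed in order. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no deterministic algorithm running in time $f(k,r)\,n^{O(1)}$ has ratio
\begin{enumerate}
\item $\gamma>1/3$ for $\mathtt{MinSep}$ in general spaces, or
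\item $\gamma>2^{-1/p}$ for $\mathtt{MinSep}$, $\mathtt{MinHau}$ or $\mathtt{MinFre}$ in $\ell_p$ spaces of unbounded dimension, $1\le p\le2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Any explicit family of $k$-tuples of points can be realized by internally disjoint paths with $k$ edges between two vertices. So it suffices to construct explicit families. We reduce from \textsc{Multicolored Clique}, which is $\mathrm W[1]$-hard~\cite{Cyg}. The input graph has $c\ge3$ color classes, each numbered by $[N]$. The \emph{type} of an edge is the pair of colors of its ends, and we may assume that every type occurs. We put $r=\binom c2$ and create one tuple for each edge.

\emph{Separation.} We use a cycle of inequalities, in the manner of grid tiling reductions~\cite{Cyg}. The crown in case (1), and the Hadamard configuration in case (2), give a $(\gamma,\tau)$-semi-ladder of length $N$. Take one copy of it for each ordered pair of distinct colors and one for each type, at mutual distances at least $\tau$. For each color $i$, let $\pi_i$ be a cyclic permutation of the other colors. An edge between vertex $q$ of color $i$ and vertex $q'$ of color $j$ gives the five points
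\[
x_q^{(i,j)},\quad y_q^{(i,\pi_i(j))},\quad x_{q'}^{(j,i)},\quad y_{q'}^{(j,\pi_j(i))},\quad x_1^{\{i,j\}},
\]
where the superscript names the copy.

The edges of a multicolored clique give a selection of value at least $\tau$. Conversely, consider a selection of value at least $\gamma\tau$. The fifth point forces it to contain one edge of each type. Let $q(i,j)$ be the end of color $i$ of the edge of type $\{i,j\}$. The copy $(i,\pi_i(j))$ forces $q(i,\pi_i(j))\ge q(i,j)$. Since $\pi_i$ is cyclic, $q(i,j)$ does not depend on $j$. So the edges form a clique.

\emph{Hausdorff and Fr\'echet.} Use the Hadamard configuration, order the types, and create one position for each pair of types. The tuple of an edge $e$ of type $I$ is defined as follows. For each type $J\ne I$, let $q$ be the number of the end of $e$ whose color lies in $J$, or let $q=1$ if $I\cap J=\emptyset$. The entry in position $\{I,J\}$ is $x_q$ if $I$ precedes $J$, and $y_q$ otherwise. All other entries are $x_0$.

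Two tuples have $\max_ad_{aa}=\tau$ exactly when their edges have different types and have the same end in their common color, if there is one. Otherwise $\max_ad_{aa}\le2^{-1/p}\tau$. After applying Lemma~\ref{lem:spread}, a clique gives the value $\tau$, and any selection of value at least $\gamma\tau$ gives a clique.

All these constructions take polynomial time, and $k$ and $r$ depend only on $c$.
\end{proof}

\subsection{Necessity of the lists}

The completion problem of~\cite{BRV} can be stated as follows: given sets $A\subseteq R$, find a solution $S$ with $A\subseteq S\subseteq R$.

\begin{theorem}\label{th:lists}
For no constant $\gamma>0$ does a randomized algorithm achieve ratio $\gamma$ for $\mathtt{MinEMD}$ while accessing the family only through $f(k)\,n^{O(1)}$ calls to completion. This holds even for $r=2$ and spaces with two locations.
\end{theorem}

\begin{proof}
Fix $j\ge1$, and choose $m>j/\gamma$ and $k=2m$. Let $U$ and $V$ be sets of $N$ elements each, placed at two locations at distance $1$. Let $\F_0$ consist of all $k$-sets with at most $j$ elements in $V$. Let $H$ be a uniformly random set with $m$ elements in each of $U$ and $V$, and let $\F=\F_0\cup\{H\}$. Then $\OPT=m/k$, while any two members of $\F_0$ are at distance at most $j/k$. So the algorithm has to output $H$.

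Let the subroutine answer from $\F_0$, by a fixed rule, whenever it can. It returns $H$ only if $A\subseteq H\subseteq R$ and no member of $\F_0$ fits. This requires $|A\cap V|>j$ or $|R\cap U|<k-j$. Indeed, otherwise we can extend $A$ to a set with $j$ elements of $H\cap V$ and $k-j$ elements of $R\cap U$. For a fixed call with $|A\cap V|>j$, the probability of $A\subseteq H$ is $O_k(N^{-j-1})$. For a fixed call with $|R\cap U|<k-j$, the probability of $H\subseteq R$ is $O_k(N^{-m})$, and $m\ge j+1$.

Now fix the random bits of an algorithm that makes $O_k(N^j)$ calls. With probability $1-o(1)$ over $H$, it runs on $\F$ exactly as it does on $\F_0$ and does not output $H$. Since $j$ is arbitrary, the theorem follows.
\end{proof}

Conversely, list completion is itself a diversity problem. Given $L_1,\dots,L_m$, locate each element at the vector in $\{0,1\}^m$ that records which lists contain it, and use the discrete metric on $\{0,1\}^m$. Let $\F_1=\F$, and let $\F_2$ consist of one tuple that lists all $2^m$ points. If $S_1$ has length $m$, define the measure as the minimum of $\rho(S_1(a),z)$ over all $a\in[m]$ and all points $z$ with $z_a=0$. For other lengths, define it as $0$. This measure is regular, and it is positive exactly when $S_1$ fits the lists. So any method that achieves a positive ratio for all regular measures also solves list completion.

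\section{Application examples}\label{sec:ex}

To apply Theorem~\ref{th:main}, it remains to solve list completion. For families of sets, it suffices to be able to find a solution that has exactly one element of each of $m$ colors and no uncolored element. Indeed, color $\E$ by each function $\chi$ of an $m$-perfect hash family~\cite{Cyg}, under each permutation of the colors, and uncolor every $x\notin L_{\chi(x)}$. This is the kind of colorful subroutine used in~\cite{HKKO}. We give three direct examples.

\subsection{Vertex Cover}

Here the solutions are the nonempty vertex covers of size at most $k$ of a graph.

\begin{lemma}\label{lem:vc}
\textsc{List Completion} for these vertex covers can be solved in time $2^kn^{O(1)}$.
\end{lemma}

\begin{proof}
Enumerate the at most $2^k$ minimal vertex covers $C$ of size at most $k$ by branching on edges~\cite{Cyg}. Form the bipartite graph that joins each position $a$ to the vertices of $L_a$. A solution that contains $C$ and fits the lists is a matching that covers all positions and all vertices of $C$. Such a matching can be found in polynomial time.
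\end{proof}

\subsection{Minimum Steiner Tree}

Here we have a connected graph $G$ with at least two terminals. The solutions are the smallest edge sets that form a connected subgraph containing all terminals, and $k$ is their size.

\begin{lemma}\label{lem:st}
\textsc{List Completion} for minimum Steiner trees can be solved in time $k^{O(k)}n^{O(1)}$.
\end{lemma}

\begin{proof}
Answer \texttt{No} unless there are exactly $k$ lists. Enumerate the trees $H$ with $k$ numbered edges, together with the injections of the terminals into $V(H)$. There are $k^{O(k)}$ choices. For each choice, look for a homomorphism from $H$ to $G$ that maps edge $a$ into $L_a$ and each marked vertex to its terminal. Dynamic programming from the leaves of $H$ does this in polynomial time.

Every solution that fits the lists arises in this way. Conversely, the image of such a homomorphism is connected, contains the terminals and has at most $k$ edges. By the minimality of $k$, its $k$ edges are distinct and form a solution.
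\end{proof}

Theorem~\ref{th:main} and Lemmas~\ref{lem:vc} and~\ref{lem:st} give the following result.

\begin{theorem}
Let $0<\gamma<\theta(\M)$ and let $\dist$ be regular. Suppose that the vertices (for vertex covers of size at most $k$) or the edges (for minimum Steiner trees with $k$ edges) form an $\M$-space. Then \textsc{$\dist$-Diversity} has a deterministic algorithm with ratio $\gamma$ that runs in time $f(k,r)\,n^{O(1)}$.
\end{theorem}

\paragraph{Discussion.}
The metric need not be related to the input graph. If the edges of an arbitrary graph have positions in the plane or in a planar road network, we get an approximation scheme. If they carry Euclidean feature vectors of any dimension, we get every ratio below $1/\sqrt2$. By Theorem~\ref{th:w1}, for $\mathtt{MinHau}$ no ratio above $1/\sqrt2$ is possible even with two terminals, unless $\mathrm{FPT}=\mathrm{W}[1]$.

\subsection{Dissimilar routes}

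A long route is described well by a few of its points. This lets us drop the size parameter, at the price of an additive error.

\begin{theorem}\label{th:routes}
Fix a graph $H$. Let $G$ be a connected $n$-vertex graph with no $H$ minor and with positive edge lengths, and let $\rho$ be its shortest-path distance. Let $s\ne s'$ be vertices, let $B\ge\rho(s,s')$, and let $0<\varepsilon<1$. In time $f(r,\varepsilon)\,n^{O(1)}$ one can find $r$ walks from $s$ to $s'$, each of length at most $B$, whose value under $\mathtt{MinFre}$ is within $\varepsilon B$ of the maximum over all such walks. Walks are compared as sequences of vertices. The same holds for $\mathtt{MinHau}$.
\end{theorem}

\begin{proof}
Let $m=\lceil5/\varepsilon\rceil$ and $\delta=B/m$. An \emph{outline} is a tuple $(u_1,v_1,\dots,u_j,v_j)$ of vertices with $j\le m$ such that:
\begin{itemize}
\item $u_1=s$, $v_j=s'$, and $v_au_{a+1}$ is an edge for each $a<j$;
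\item $\rho(u_a,v_a)\le\delta$ for each $a$;
\item the distances $\rho(u_a,v_a)$ and the lengths of the edges $v_au_{a+1}$ add up to at most $B$.
\end{itemize}
List completion for outlines is a shortest-path computation in a layered graph with one layer for each list, so it takes polynomial time.

Cut a walk of length at most $B$ greedily into maximal consecutive pieces of length at most $\delta$, with one edge between consecutive pieces. Each piece except the last has length more than $\delta$ together with the edge that follows it. So there are at most $m$ pieces. Their first and last vertices form an outline, at Fr\'echet distance at most $\delta$ from the walk. Conversely, joining each $u_a$ to $v_a$ by a shortest path turns an outline into a walk of length at most $B$, again at Fr\'echet distance at most $\delta$.

Both $\mathtt{Fre}$ and $\mathtt{Hau}$ satisfy the triangle inequality, and $\mathtt{Hau}\le\mathtt{Fre}$. So each of the two conversions changes the value by at most $2\delta$. Any two vertices of outlines lie on a closed walk of length at most $2B$, so all values are at most $B$. Apply Theorem~\ref{th:main} to the outlines with $k=2m$ and $\gamma=1-1/m$, which Theorem~\ref{th:values} allows. This loses at most $\delta$. The total loss is at most $5\delta\le\varepsilon B$.
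\end{proof}

\paragraph{Discussion.}
For $B=\rho(s,s')$ the walks are shortest paths. For larger $B$ they may repeat vertices. Trying all outlines would take time $n^{O(r/\varepsilon)}$, and the theorem removes both $r$ and $\varepsilon$ from the exponent.

\section{Conclusion}\label{sec:concl}

When the elements lie in a metric space, the ratio that a parameterized black-box algorithm can guarantee for all regular measures is decided by the semi-ladders of the space. Every ratio below $\theta(\M)$ is achievable, and no ratio above it is. We have not determined in general whether $\theta(\M)$ itself is attained, nor the value of the threshold for $\ell_p$ with $2<p<\infty$. It also remains open to find the best ratio for each individual measure in each class, for instance for the Hausdorff distance between solutions of a single instance.

\end{document}
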